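# TruZO: Truncated-Trace Zeroth-Order Optimization with Gauss-Newton Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for zeroth-order (ZO) fine-tuning replace the number of parameters by the trace of the Hessian. For example, the bound for GaNsZO is $O(d_{\rm eff}L_1\Delta(\epsilon^{-2}+\sigma^2\epsilon^{-4}))$, where $d_{\rm eff}L_1$ bounds this trace. We show that large eigenvalues need not be paid for in full. If $\nabla^2L\succeq-\rho I$, every eigenvalue in the leading term can be truncated at $\lambda=\max\{\rho,\epsilon^2/\Delta\}$. Here $\rho$ is at most the norm of the part of the Hessian that the Gauss-Newton matrix omits. Our method, **Tru**ncated-trace **ZO** (TruZO), achieves this with two loss values per step and no higher-order smoothness. When the Gauss-Newton model is accurate, a variant that reads the network outputs truncates the $\epsilon^{-2}$ term as well. For eigenvalues decaying as $L_1i^{-s}$ with $s>1$, the gain is a factor of order $(L_1/\lambda)^{1-1/s}$, and for convex losses the rate $\epsilon^{-4}$ becomes $\epsilon^{-2-2/s}$. A lower bound shows that these power-law rates are optimal, up to logarithms, among methods that evaluate each batch twice.

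## 1 Introduction

ZO optimizers such as MeZO (Malladi et al., 2023) train large models from forward passes alone. GaNsZO (Anonymous, 2026) also uses the network outputs from these passes to measure Gauss-Newton curvature and rescale its steps. Its main theorem states that an $\epsilon$-stationary point is found in

$$O\Big(d_{\rm eff}L_1\Big(\frac{\Delta}{\epsilon^2}+\frac{\Delta\sigma^2}{\epsilon^4}\Big)\Big)\tag{1}$$

iterations. Here $\Delta$ is the initial loss gap, $L_1$ is the smoothness constant, and $\sigma^2$ is the gradient variance.

The premise of that method is that the Gauss-Newton matrix accounts for most of the Hessian. Yet (1) gains nothing from this premise, since plain MeZO satisfies the same bound. We therefore ask: *how much of the curvature does a forward-only method have to pay for?*

Our contributions are:

1. **A smaller leading term.** We replace $d_{\rm eff}L_1$ in the $\epsilon^{-4}$ term by a truncated trace $\tau(\lambda)\approx\sum_i\min\{\lambda_i,\lambda\}$. We need neither clipping nor the matrix comparisons in Assumptions C.3 and C.5 of Anonymous (2026).
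2. **A Gauss-Newton method that improves both terms.** Under an accuracy assumption on the Gauss-Newton model, the full trace disappears from the complexity.
3. **A matching lower bound.** For power-law spectra, which Tang et al. (2025) report for language models, we determine the two-point complexity up to logarithms for every $\rho\in[0,L_1]$.

## 2 Related Works

**Zeroth-Order Optimization.** Trace-dependent rates go back to Yue et al. (2023) and Malladi et al. (2023). Akiyama (2026) shows that a pointwise bound on the trace norm suffices. Yang et al. (2026) analyze GaNsZO including the bias from sharing a batch between slope and curvature, and their rate also carries $d_{\rm eff}L_1$. All these nonconvex first-order stationarity bounds charge the large eigenvalues in full.

**Weak Convexity and Small Gradients.** The use of the Moreau envelope as a potential is due to Davis & Drusvyatskiy (2019). Its ZO versions (Kungurtsev & Rinaldi, 2020; Pougkakiotis & Kalogerias, 2022) control an envelope gradient at a cost that grows with the dimension. With gradient oracles, recursive regularization makes the true gradient small (Allen-Zhu, 2018; Foster et al., 2019). We borrow its dyadic scales but use only a stagewise schedule, as in step decay (Ge et al., 2019). Our stationarity certificate is modeled on the regularizing estimate for convex gradient flows (Brezis, 1973).

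**Sketched Gauss-Newton Methods.** Our second variant approximates a prox-linear step (Drusvyatskiy & Paquette, 2019) in a random subspace, a setting studied by Cartis & Roberts (2023). It combines dual random projection (Zhang et al., 2013), sketches sized by the statistical dimension (Alaoui & Mahoney, 2015), and the output-based estimator of PseuZO (Yue et al., 2025).

**Lower Bounds.** Peng et al. (2026) show that the trace is the right parameter for exact values when nothing else is known about the spectrum. Xia & Yuan (2026) prove an $\Omega(d\epsilon^{-4})$ bound, even with sample reuse, in dimension at least of order $\epsilon^{-2}$. Decaying spectra call for instances of much lower dimension, which are known for exact gradient oracles (arXiv:2612.39689). We give a self-contained stochastic ZO instance. It uses the hidden-chain idea of Carmon et al. (2020) and the Bernoulli masking of Arjevani et al. (2023).

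## 3 Motivation and Analysis

### 3.1 Preliminaries

Let $L(\theta)=\mathbb E_{\mathcal B}L(\theta;\mathcal B)$ on $\mathbb R^d$. Each batch loss has the form $g\circ h$, where $h$ is the network, $J$ is its Jacobian, and $g$ is the outer loss. We count forward passes on one batch.

As in the GaNsZO theorem, we work in the limit $\mu\to0$ of the finite-difference radius. A perturbed pass along $z$ then returns $\langle\nabla L(\theta;\mathcal B),z\rangle$, or $Jz$ if outputs are read. Appendix C treats $\mu>0$.

### 3.2 Revisiting the Trace in the GaNsZO Bound

For convex $g$, the Gauss-Newton matrix $G$ is positive semidefinite. Hence $\nabla^2L\succeq-\rho I$ holds with $\rho=\min\{L_1,\sup_\theta\|\nabla^2L-G\|_{\rm op}\}$. A dominant Gauss-Newton term therefore means $\rho\ll L_1$.

Define the *truncated trace* and the negative trace by

$$\tau(a)=\max\Big\{\min\{a,L_1\},\ \sup_\theta\sum_i\min\{\lambda_i(\nabla^2L(\theta))_+,a\}\Big\},\qquad \nu=\sup_\theta\sum_i\lambda_i(\nabla^2L(\theta))_-.$$

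Under the assumptions of GaNsZO, $\tau(a)\le\tau(\infty)\le d_{\rm eff}L_1$.

The trace enters (1) because a ZO step adds isotropic noise, which raises $L$ by about $\eta^2\sigma^2\operatorname{tr}\nabla^2L$. The Moreau envelope with parameter $u$ has eigenvalues $\lambda_i/(1+u\lambda_i)$. The same noise therefore raises the envelope by only $O(\eta^2\sigma^2\tau(1/u))$, and $u$ can be of order $1/\lambda$.

## 4 Our Method

### 4.1 Motivation

A small envelope gradient does not imply a small gradient of $L$. We connect the two through the certificate

$$\Phi_u(x)=\min_y\big\{\|\nabla L(y)\|^2+\|x-y\|^2/u^2\big\},\qquad\Phi_0(x)=\|\nabla L(x)\|^2.$$

A long first stage makes $\Phi_u$ small for $u\asymp1/\lambda$. Each later stage halves $u$, until $u\le1/L_1$.

The difficulty is that ZO noise moves the iterate by a distance that grows with $d$, so arguments based on distance to a fixed point fail. We instead compare the iterate with an auxiliary point that receives the same noise but no drift.

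### 4.2 Truncated-Trace ZO

**Algorithm 1: TruZO.** Start at $x=\theta_0$. For each stage $j=0,\dots,\Lambda$, draw $I_j$ uniformly from $\{0,\dots,n_j-1\}$ and take $I_j$ steps

$$x\leftarrow x-\eta_j\hat{\mathbf g},\qquad\hat{\mathbf g}=\frac1{k_j}\sum_{l=1}^{k_j}\langle\mathbf g,z_l\rangle z_l,\qquad z_l\sim\mathcal N(0,I_d).$$

Return the final point $\hat\theta$. All batches and directions are fresh. The vector $\mathbf g$ is never formed and is defined in one of two ways.

- **TruZO-L (loss values).** Set $k_j=1$ and $\mathbf g=\nabla L(x;\mathcal B)$. A step costs two passes.
- **TruZO-GN (network outputs).** Stack $b$ batches into one composite loss $g\circ h$. Draw a standard Gaussian $Z\in\mathbb R^{d\times k_j}$ and obtain $Y=JZ$. Compute
$$a^*=\arg\min_a\Big\{g(h+Ya)+\frac{k_j\|a\|^2}{2\omega_j}\Big\},\qquad\psi=\nabla g(h+Ya^*).$$
Set $\mathbf g=J^\top\psi$, so that $\langle\mathbf g,z_l\rangle=\langle\psi,Jz_l\rangle$. A step costs $(2k_j+1)b$ passes.

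The parameters are listed in Appendix A.

### 4.3 Theoretical Analysis

Let $\lambda=\max\{\rho,\epsilon^2/\Delta\}$, and let $\tilde O$ hide powers of $\log(2L_1/\lambda)$. The informal statements assume $\nu=O(\tau(\lambda))$. The formal versions allow any $\nu$, at an additive cost of $\tilde O((1+\sigma^2/\epsilon^2)\nu/\lambda)$.

**Theorem 4.1 (Informal).** *TruZO-L finds an $\epsilon$-stationary point in $\tilde O\big(\tau(\infty)\Delta/\epsilon^2+\tau(\lambda)\Delta\sigma^2/\epsilon^4\big)$ forward passes.*

**Theorem 4.2 (Informal).** *Suppose that the Gauss-Newton model of each batch has error at most $\frac\rho2\|\theta'-\theta\|^2$, and that $\tau$ also controls the spectrum of $J^\top J$. Then TruZO-GN needs $\tilde O\big(\tau(\lambda)(\Delta/\epsilon^2+\Delta\sigma^2/\epsilon^4)\big)$ forward passes.*

The table specializes these results to Hessians whose $i$-th singular value is at most $L_1i^{-s}$, for fixed $s>1$.

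| Result | Coefficient of $\Delta/\epsilon^2$ | Coefficient of $\Delta\sigma^2/\epsilon^4$ |
|---|---|---|
| GaNsZO, Eq. (1) | $L_1$ | $L_1$ |
| TruZO-L (no logarithms) | $L_1$ | $L_1^{1/s}\lambda^{1-1/s}$ |
| TruZO-GN (up to logarithms) | $L_1^{1/s}\lambda^{1-1/s}$ | $L_1^{1/s}\lambda^{1-1/s}$ |
| Two-point lower bound (up to logarithms) | $L_1^{1/s}\lambda^{1-1/s}$ | $L_1^{1/s}\lambda^{1-1/s}$ |

Appendix A proves the upper bounds, and Appendix B proves the lower bound.

## 5 Conclusions

Curvature above the level $\lambda$ can be truncated in the leading term of the ZO complexity. With network outputs and an accurate Gauss-Newton model, it can be truncated in both terms. Our analysis does not settle the best $\epsilon^{-2}$ term for methods that see only loss values. We have not optimized constants or run experiments.

## A Proofs of the Upper Bounds

The letters $c,C$ denote positive absolute constants.

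**Assumption A.1 (Curvature).** $L\in C^2$, $L(\theta_0)-\inf L\le\Delta$, and $-\rho I\preceq\nabla^2L\preceq L_1I$ with $0\le\rho\le L_1$.

**Assumption A.2 (Truncated trace).** The function $\tau:(0,\infty]\to(0,\infty)$ is nondecreasing, $\tau(a)/a$ is nonincreasing, and $\tau(a)\ge\min\{a,L_1\}$. For all $\theta$ and $a$,
$$\sum_i\min\{\lambda_i(\nabla^2L(\theta))_+,a\}\le\tau(a),\qquad\sum_i\lambda_i(\nabla^2L(\theta))_-\le\nu.$$

The quantities of Section 3.2 always satisfy this assumption. The eigenvectors may vary freely with $\theta$.

**Assumption A.3 (Stochastic gradient).** Batch losses are $C^1$, $\mathbb E\nabla L(\theta;\mathcal B)=\nabla L(\theta)$, and $\mathbb E\|\nabla L(\theta;\mathcal B)-\nabla L(\theta)\|^2\le\sigma^2$.

**Assumption A.4 (Gauss-Newton model; TruZO-GN only).** For every batch, $h$ is $C^1$ and $g$ is convex with 1-Lipschitz gradient. For all $\theta,\theta'$,
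$$\big|L(\theta';\mathcal B)-g\big(h(\theta)+J(\theta)(\theta'-\theta)\big)\big|\le\tfrac\rho2\|\theta'-\theta\|^2.$$
Moreover, $J^\top J\preceq\hat G(\theta)\preceq L_1I$ for a batch-independent $\hat G$ with $\sum_i\min\{\lambda_i(\hat G(\theta)),a\}\le\tau(a)$ for all $a$.

The constant 1 is a normalization of $h$. The model bound holds when $g$ and $J$ are Lipschitz and the product of their constants is at most $\rho$. An average of $b$ batches inherits Assumption A.4: stack the vectors $h_i/\sqrt b$ and use the outer loss $b^{-1}\sum_ig_i(\sqrt b\,\cdot)$.

**Parameters.** Let $0<\epsilon^2\le\Delta L_1$, so that $\lambda=\max\{\rho,\epsilon^2/\Delta\}\le L_1$. Put $V=\sigma^2+\epsilon^2$, $\Lambda=\lceil\log_2(2L_1/\lambda)\rceil$, and
$$u_j=\frac{2^{-18-j}}\lambda,\quad\delta_j=\frac1{8(j+1)^2},\quad t_0=\frac{200\Delta}{\epsilon^2},\quad t_j=4u_j\ \ (j\ge1),\quad\eta_j=\frac{t_j}{n_j}.$$
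Since $(j+1)^4\le2^{j+6}$, we have $64\lambda u_j\le\delta_j^2$. With $\nu_0=0$, $\nu_j=\nu$ for $j\ge1$, and $1/0=\infty$, define
$$\kappa_j(u)=8\min\{1/u,\tau(1/u)\}+\frac{\tau(1/u)+\nu_j}{k_j}.$$

For TruZO-L, let $D_j=t_j\kappa_j(u_j)$ and
$$n_0=\Big\lceil8t_0\kappa_0(0)+\frac{1200V}{\epsilon^2}D_0\Big\rceil,\qquad n_j=\Big\lceil8t_j\kappa_j(0)+\frac{1200V}{\epsilon^2}\sqrt{D_j}\sum_{i=1}^\Lambda\sqrt{D_i}\Big\rceil\quad(j\ge1).$$

For TruZO-GN, let $\beta_j=\delta_j/8$, $\omega_j=\beta_ju_j$, $b=\lceil3V/\epsilon^2\rceil$, and
$$k_j=\Big\lceil C\Big(\frac{\tau(\lambda)}{\beta_j^2\lambda}+\Lambda\Big)+\frac{\nu_j}\lambda\Big\rceil,\qquad n_j=\lceil288\,t_j/\omega_j\rceil.$$

**Theorem A.5.** *Under Assumptions A.1–A.3, TruZO-L achieves $\mathbb E\|\nabla L(\hat\theta)\|^2\le\epsilon^2/6$ with*
$$O\Big(\frac{\Delta\tau(\infty)}{\epsilon^2}+\frac{\Delta\sigma^2\tau(\lambda)}{\epsilon^4}+\frac V{\epsilon^2}\Big(W+\frac\nu\lambda\Big)\Big)$$
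*forward passes, where $W=\big(\sum_{j=1}^\Lambda\sqrt{\tau(2^j\lambda)/(2^j\lambda)}\big)^2\le\Lambda^2\tau(\lambda)/\lambda$.*

**Theorem A.6.** *Under Assumptions A.1–A.4, TruZO-GN achieves the same guarantee with*
$$O\Big(\frac V{\epsilon^2}\Big(\frac{\Delta(\tau(\lambda)+\lambda\Lambda)}{\epsilon^2}+\Lambda^7\,\frac{\tau(\lambda)+\nu}\lambda\Big)\Big)$$
*forward passes.*

Theorems 4.1 and 4.2 follow from Markov's inequality and $1/\lambda\le\Delta/\epsilon^2$.

**Remark A.7 (Power laws).** Suppose the $i$-th singular value of $\nabla^2L$ is everywhere at most $L_1i^{-s}$, with $s>1$. Comparison with an integral shows that Assumption A.2 holds with
$$\tau(a)=\tfrac s{s-1}L_1^{1/s}\min\{a,L_1\}^{1-1/s},\qquad\nu=\tau(\lambda).$$
The terms defining $W$ decay geometrically, so $W=O_s(\tau(\lambda)/\lambda)$. Theorem A.5 becomes
$$O_s\big(\Delta L_1\epsilon^{-2}+\Delta\sigma^2L_1^{1/s}\lambda^{1-1/s}\epsilon^{-4}\big).\tag{2}$$

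**Proof of Theorems A.5 and A.6.** We use Lemmas A.8–A.10, which are proved below. For the direction at a point $x$, write $\bar{\mathbf g}=\mathbb E\mathbf g$. Both variants satisfy $\mathbb E\|\mathbf g\|^2\le4(\|\nabla L(x)\|^2+\sigma^2)$; for TruZO-GN see Step 3. Hence the iterates have finite second moments, and all expectations below are finite.

*Step 1: a common recursion.* Say that stage $j$ is *stable at scale $u$ with error* $\mathcal E(\cdot)\ge0$ if, whenever $x=y+ur$,
$$2\langle r,\nabla L(y)-\bar{\mathbf g}\rangle+2\eta_j\kappa_j(u)\,\mathbb E\|\mathbf g\|^2\le\delta_j\big(\|\nabla L(y)\|^2+\|r\|^2\big)+\mathcal E(x).\tag{3}$$
Suppose every stage $j$ is stable at scale $u_j$ with error $\mathcal E_j$. Let $\theta^j$ be its output, and put $B_j=\mathbb E\Phi_{u_j}(\theta^j)$ and $E_j=\mathbb E\mathcal E_j(\theta^j)$.

Lemma A.9(a) gives $B_0\le4\Delta/t_0+2E_0$. For $j\ge1$, condition on $x_0=\theta^{j-1}$ and apply Lemma A.9(b) with $y_0$ attaining $\Phi_{u_{j-1}}(x_0)$. Since $u_jt_j=u_{j-1}^2$, this gives $B_j\le e^{4\delta_j}(B_{j-1}+E_j)$. As $\prod_{j\ge1}e^{4\delta_j}\le2$,
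$$B_j\le\frac{\epsilon^2}{25}+4\sum_{i=0}^jE_i.\tag{4}$$
Finally, $u_\Lambda\le1/L_1$ implies $\|\nabla L\|^2\le2\Phi_{u_\Lambda}$. It therefore suffices to prove $B_\Lambda\le\epsilon^2/12$.

*Step 2: TruZO-L.* For $u\in\{0,u_j\}$ and $x=y+ur$, weak convexity gives
$$2\langle r,\nabla L(y)-\nabla L(x)\rangle\le2\rho u\|r\|^2\le\delta_j\|r\|^2.$$
Thus (3) holds at both scales, with $\mathcal E(x)=2\eta_j\kappa_j(u)(\|\nabla L(x)\|^2+\sigma^2)$. The choice of $n_j$ ensures
$$\eta_j\kappa_j(0)\le\frac18,\qquad\sum_{j=0}^\Lambda\eta_j\kappa_j(u_j)\le\frac{\epsilon^2}{600V}.\tag{5}$$

Let $A_j=\mathbb E\|\nabla L(\theta^j)\|^2$. Apply Lemma A.8 to $L$ and sum over stage 0 to obtain
$$A_0\le2\Delta/t_0+4\eta_0\tau(\infty)\sigma^2\le2V.\tag{6}$$

For $j\ge1$, apply Lemma A.9(b) at scale 0 with the same $y_0$ as in Step 1. Write $p=\nabla L(y_0)$ and $R=\|x_0-y_0\|/u_{j-1}$. Then
$$\|p\|^2+\frac{2\Gamma_0}{t_j}\le\|p\|^2+(\|\nabla L(x_0)\|+\|p\|)R+5\lambda u_jR^2\le\tfrac18\|\nabla L(x_0)\|^2+3\Phi_{u_{j-1}}(x_0).$$
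Using $e^{4\delta_j}\le2$ and (5), we get $A_j\le\frac14A_{j-1}+6B_{j-1}+\frac12(A_j+\sigma^2)$. Equivalently,
$$A_j\le\tfrac12A_{j-1}+12B_{j-1}+\sigma^2.\tag{7}$$

Suppose $A_0,\dots,A_j\le2V$. Then (4) and (5) give $B_j\le2\epsilon^2/25\le\epsilon^2/12$, and (7) gives $A_{j+1}\le2V$. The accuracy claim follows by induction.

To count passes, note that $\tau(1/u_0)\le2^{18}\tau(\lambda)$, so
$$n_0=O\big(\Delta\tau(\infty)/\epsilon^2+\Delta V\tau(\lambda)/\epsilon^4\big).$$
For $j\ge1$, we have $D_j\le36\tau(2^j\lambda)/(2^j\lambda)+4u_j\nu$. Hence
$$\sum_{j\ge1}n_j=O\Big(\Lambda+\frac{\tau(\infty)+\nu}\lambda+\frac V{\epsilon^2}\Big(W+\frac\nu\lambda\Big)\Big).$$
Since $\Lambda\le2\tau(\infty)/\lambda\le2\Delta\tau(\infty)/\epsilon^2$, Theorem A.5 follows.

*Step 3: TruZO-GN.* Fix a stage and drop its index. Let $F$ be the stacked loss, and let $m(e)=g(h(x)+J(x)e)$ be its convex model at $x$. Define
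$$e^*=\arg\min_e\{m(e)+\|e\|^2/(2\omega)\},\qquad\mathbf g^*=\nabla m(e^*)=-e^*/\omega.$$
Monotonicity of $\nabla m$ gives $\|\mathbf g^*\|\le\|\nabla F(x)\|$. Lemma A.10 gives
$$\mathbb E\|\mathbf g-\mathbf g^*\|^2\le\beta^2\mathbb E\|\mathbf g^*\|^2,\qquad\text{and hence}\qquad\mathbb E\|\mathbf g\|^2\le4\mathbb E\|\mathbf g^*\|^2.$$

Let $x=y+ur$. Assumption A.4 and convexity of the models at $x$ and $y$ give
$$F(y)+\tfrac\rho2u^2\|r\|^2\ge m(-ur)\ge m(e^*)-\langle\mathbf g^*,ur+e^*\rangle,$$
$$m(e^*)+\tfrac\rho2\|e^*\|^2\ge F(x+e^*)\ge F(y)+\langle\nabla F(y),ur+e^*\rangle-\tfrac\rho2\|ur+e^*\|^2.$$
Adding these inequalities yields
$$\langle\nabla F(y)-\mathbf g^*,ur-\omega\mathbf g^*\rangle\le\tfrac{3\rho}2\big(u^2\|r\|^2+\omega^2\|\mathbf g^*\|^2\big).$$
Now use $2\langle\mathbf g^*,\nabla F(y)-\mathbf g^*\rangle\le\|\nabla F(y)\|^2-\|\mathbf g^*\|^2$, $\omega=\beta u$, and $\rho\omega\le1/6$. Taking expectations,
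$$2\langle r,\nabla L(y)-\mathbb E\mathbf g^*\rangle\le\beta\Big(\|\nabla L(y)\|^2+\frac{\sigma^2}b\Big)-\frac\beta2\mathbb E\|\mathbf g^*\|^2+3\rho u\|r\|^2.$$

Since $k\ge u(\tau(1/u)+\nu_j)$, we have $\kappa(u)\le9/u$, and so $\eta\kappa(u)\le\beta/32$. Therefore
$$2\langle r,\mathbb E(\mathbf g^*-\mathbf g)\rangle\le4\beta\|r\|^2+\frac\beta4\mathbb E\|\mathbf g^*\|^2,\qquad2\eta\kappa(u)\mathbb E\|\mathbf g\|^2\le\frac\beta4\mathbb E\|\mathbf g^*\|^2.$$
Add the last three inequalities. The $\mathbf g^*$ terms cancel, and $4\beta+3\rho u\le\delta$. Thus (3) holds with $\mathcal E_j=\beta_j\epsilon^2/3$. Since $\sum_j\beta_j\le\pi^2/384$, Eq. (4) gives $B_\Lambda\le\epsilon^2/12$.

Stage 0 has $n_0=O(\lambda\Delta/\epsilon^2)$ and $k_0=O(\tau(\lambda)/\lambda+\Lambda)$. Each later stage has $n_j=O(\Lambda^2)$ and $k_j=O(\Lambda^4(\tau(\lambda)+\nu)/\lambda)$. Summing $(2k_j+1)bn_j$ proves Theorem A.6. □

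**Lemma A.8 (Gaussian step).** *Let $\phi\in C^2$ have bounded Hessian. Suppose $\nabla^2\phi\preceq a_1I$ and $\sum_i\lambda_i(\nabla^2\phi)_+\le a_2$ everywhere, with $a_1\ge0$. Let $\hat{\mathbf g}$ use $k$ Gaussian directions independent of $\mathbf g$. Then, for $\gamma\in[0,1]$,*
$$\mathbb E\phi\big(x-\eta(\hat{\mathbf g}-\gamma\bar{\mathbf g})\big)\le\phi(x)-\eta(1-\gamma)\langle\nabla\phi(x),\bar{\mathbf g}\rangle+\frac{\eta^2}2\Big(3a_1+\frac{a_2}k\Big)\mathbb E\|\mathbf g\|^2.$$

*Proof.* Condition on $\mathbf g$, and split each $z_l$ along $\mathbf g$ and its orthogonal complement. In distribution,
$$\hat{\mathbf g}=q\mathbf g+\|\mathbf g\|\sqrt{q/k}\,z_\perp.$$
Here $q\sim\chi_k^2/k$ and $z_\perp\sim\mathcal N(0,P)$ are independent, and $P$ projects onto $\mathbf g^\perp$. Gaussian integration by parts gives
$$\frac{d}{dt}\mathbb E\phi(y+\sqrt t\,z_\perp)=\tfrac12\mathbb E\operatorname{tr}\big(P\nabla^2\phi(y+\sqrt t\,z_\perp)\big)\le\frac{a_2}2.$$
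Hence removing $z_\perp$ costs at most $a_2\eta^2q\|\mathbf g\|^2/(2k)$. Apply $\nabla^2\phi\preceq a_1I$ to the remaining step $-\eta(q\mathbf g-\gamma\bar{\mathbf g})$. The claim follows from $\mathbb Eq=1$ and
$$\mathbb E\|q\mathbf g-\gamma\bar{\mathbf g}\|^2=(1+2/k)\mathbb E\|\mathbf g\|^2-(2\gamma-\gamma^2)\|\bar{\mathbf g}\|^2\le3\mathbb E\|\mathbf g\|^2.\qquad\square$$

**Lemma A.9 (One stage).** *Let stage $j$ start at $x_0$, return $\hat x$, and satisfy (3) at a scale $u\in[0,1/(4\lambda)]$.*

*(a) If $j=0$ and $u>0$, then $\mathbb E\Phi_u(\hat x)\le4\Delta/t_0+2\mathbb E\mathcal E(\hat x)$.*

*(b) If $j\ge1$, then for every $y_0$, with $p=\nabla L(y_0)$,*
$$\mathbb E\Phi_u(\hat x)\le e^{4\delta_j}\big(\|p\|^2+2\Gamma_0/t_j+\mathbb E\mathcal E(\hat x)\big),$$
*where*
$$\Gamma_0\le\begin{cases}\|x_0-y_0\|^2/(2u),&u>0,\\ \langle\nabla L(x_0)-p,x_0-y_0\rangle+\frac52\lambda\|x_0-y_0\|^2,&u=0.\end{cases}$$

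*Proof.* Drop the index $j$. Extend the stage to $x_0,\dots,x_n$, so that $\hat x$ is uniform among the first $n$ iterates. Let $\mathbb E_i$ denote expectation given the history up to $x_i$.

For $0<a\le1/(2\lambda)$, define
$$M_a^p(x)=\min_y\big\{L(y)-\langle p,y\rangle+\|y-x\|^2/(2a)\big\},\qquad M_0^p=L-\langle p,\cdot\rangle.$$
The minimizer $y$ is unique. By the implicit function theorem, $\nabla^2M_a^p(x)=H(I+aH)^{-1}$ with $H=\nabla^2L(y)$. Consequently, Lemma A.8 applies

- to $M_a^p$, with $a_1=\min\{1/a,\tau(1/a)\}$ and $a_2=\tau(1/a)$;
- to $-M_a^p$, with $a_1=2\rho$ and $a_2=2\nu$.

(a) Let $y_i$ attain $M_u^0(x_i)$. Then $r_i=(x_i-y_i)/u$ equals both $\nabla L(y_i)$ and $\nabla M_u^0(x_i)$. Put $Q_i=2\|r_i\|^2\ge\Phi_u(x_i)$. Lemma A.8 and (3) give
$$\mathbb E_iM_u^0(x_{i+1})\le M_u^0(x_i)+\tfrac\eta2\big(-(1-\delta)Q_i+\mathcal E(x_i)\big).$$
Sum over $i$ and use $\inf L\le M_u^0\le L$.

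(b) Let $v=1/(4\lambda)$. Define the auxiliary sequence
$$w_0=y_0,\qquad w_{i+1}=w_i-\eta(\hat{\mathbf g}_i-\bar{\mathbf g}_i),$$
and the potential
$$\Gamma(x,w)=\min_y\Big\{L(y)-\langle p,y\rangle+\frac{\|y-x\|^2}{2u}+\frac{\|y-w\|^2}{2v}\Big\}-M_{2v}^p(w).$$
For $u=0$, the first quadratic is replaced by the constraint $y=x$.

Let $y$ be the minimizer, $r=\nabla_x\Gamma$, and $e=(w-y)/v$. In both cases,
$$x=y+ur,\qquad\nabla L(y)=p+r+e.$$
Using $y$ as a candidate in $M_{2v}^p(w)$ shows that $\Gamma\ge\|y-w\|^2/(4v)$. Hence $\Gamma\ge0$ and $\|e\|^2\le16\lambda\Gamma$. With $Q=\|\nabla L(y)\|^2+\|r\|^2\ge\Phi_u(x)$, we obtain
$$2\langle r,\nabla L(y)\rangle=Q-\|p+e\|^2\ge Q-(1+\delta)\|p\|^2-32\lambda\Gamma/\delta.\tag{8}$$

Completing the square gives
$$\Gamma(x,w)=M_{u'}^p\Big(\frac{vx+uw}{u+v}\Big)+\frac{\|x-w\|^2}{2(u+v)}-M_{2v}^p(w),\qquad u'=\frac{uv}{u+v}\ge\frac u2.$$
The middle term receives no noise, because $x-w$ moves by exactly $-\eta\bar{\mathbf g}_i$. Apply Lemma A.8 to the first term with $\gamma=u/(u+v)$, and to the last term with $\gamma=1$.

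The first-order contributions sum to $-\eta\langle r_i,\bar{\mathbf g}_i\rangle$. The coefficient of $\eta^2\mathbb E_i\|\mathbf g_i\|^2$ is at most
$$3\min\{1/u,\tau(1/u)\}+\frac{\tau(1/u)}k+2\lambda+3\rho+\frac\nu k\le\kappa(u),$$
since $\rho\le\lambda\le\min\{1/u,\tau(1/u)\}$. Writing $\Gamma_i=\Gamma(x_i,w_i)$ and using (3) and (8),
$$\mathbb E_i\Gamma_{i+1}\le\Big(1+\frac{16\lambda\eta}\delta\Big)\Gamma_i+\frac\eta2\Big(-(1-\delta)Q_i+(1+\delta)\|p\|^2+\mathcal E(x_i)\Big).$$

Multiply by $(1+16\lambda\eta/\delta)^{-i-1}$ and sum over $i<n$. These weights lie in $[e^{-\delta},1]$, because $16\lambda t\le\delta^2$. Since $\Gamma_n\ge0$,
$$e^{-\delta}(1-\delta)\,\mathbb E\Phi_u(\hat x)\le2\Gamma_0/t+(1+\delta)\|p\|^2+\mathbb E\mathcal E(\hat x).$$
As $\delta\le1/8$, this gives the stated inequality.

It remains to bound $\Gamma_0$. The choice of $p$ gives $M_{2v}^p(y_0)=L(y_0)-\langle p,y_0\rangle$. For $u>0$, use the candidate $y=y_0$ in $\Gamma_0$. For $u=0$, use
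$$L(x_0)-L(y_0)\le\langle\nabla L(x_0),x_0-y_0\rangle+\tfrac\rho2\|x_0-y_0\|^2.\qquad\square$$

**Lemma A.10 (Sketch accuracy).** *In TruZO-GN, conditionally on $x$ and the batches, $\mathbb E\|\mathbf g-\mathbf g^*\|^2\le\beta^2\|\mathbf g^*\|^2$.*

*Proof.* Put $S=ZZ^\top/k$, $K=JJ^\top$, and $\hat K=JSJ^\top$. The optimality conditions give $\mathbf g=J^\top\psi$ and $\mathbf g^*=J^\top\psi^*$, where
$$\psi=\nabla g(h-\omega\hat K\psi),\qquad\psi^*=\nabla g(h-\omega K\psi^*).$$
Let $\zeta=\psi-\psi^*$. Cocoercivity of $\nabla g$ yields
$$\zeta^\top(\hat K+I/\omega)\zeta\le\langle\zeta,J(I-S)\mathbf g^*\rangle.$$
Let $T=(K+I/\omega)^{-1/2}J$, and let $X$ be the least number with $K+I/\omega\preceq X(\hat K+I/\omega)$. By Cauchy-Schwarz,
$$\|\mathbf g-\mathbf g^*\|^2\le\zeta^\top(K+I/\omega)\zeta\le X^2U,\qquad U=\|T(S-I)\mathbf g^*\|^2.$$
We have $\|T\|_{\rm op}\le1$ and $\|T\|_F^2\le\omega\tau(1/\omega)\le\tau(\lambda)/\lambda$. Gaussian fourth moments give
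$$\mathbb EU=\frac{\|T\|_F^2\|\mathbf g^*\|^2+\|T\mathbf g^*\|^2}k\le\frac{2\tau(\lambda)}{\lambda k}\|\mathbf g^*\|^2.$$

We use two standard facts.

- The empirical covariance of $k$ independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\preceq I$ is within $1/2$ of $\Sigma$ in operator norm with probability at least $1-e^{-ck}$, provided $k\ge C(1+\operatorname{tr}\Sigma)$ (Koltchinskii & Lounici, 2017).
- A polynomial $U$ of degree at most four in Gaussian variables satisfies $(\mathbb EU^2)^{1/2}\le C\,\mathbb E|U|$ (Janson, 1997, Chapter 5).

Conjugating $\hat K+I/\omega$ by $(K+I/\omega)^{-1/2}$ gives $I+T(S-I)T^\top$. The first fact, with $\Sigma=TT^\top$, therefore gives $\Pr(X>2)\le e^{-ck}$. We always have $X\le1+\omega L_1\le2^\Lambda$. By Cauchy-Schwarz, the second fact, and the choice of $k$,
$$\mathbb EX^2U\le(4+C4^\Lambda e^{-ck/2})\,\mathbb EU\le5\,\mathbb EU\le\beta^2\|\mathbf g^*\|^2.\qquad\square$$

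## B Proof of the Lower Bound

In a *two-point query*, the algorithm chooses $\theta$, $z$, and $\mu\ge0$. For a fresh batch, it observes $L(\theta;\mathcal B)$ and the difference quotient along $z$ with radius $\mu$. The choice $\mu=0$ gives the directional derivative. Auxiliary notation is local to this appendix.

**Theorem B.1.** *Let either (i) $\ell\ge C\epsilon^2/\Delta$ or (ii) $\ell=13\epsilon^2/\Delta$. Put $N_*=k\ell\Delta V/\epsilon^4$, and suppose $k\ge C\log^2N_*$. For every randomized algorithm making at most $cN_*$ two-point queries, there is an instance on $\mathbb R^k$ for which*
$$\Pr(\|\nabla L(\hat\theta)\|>\epsilon)\ge1/2.$$
*The instance satisfies Assumptions A.1 and A.3 with $\|\nabla^2L\|_{\rm op}\le\ell$. In case (ii), it is a convex quadratic.*

**Corollary B.2.** *Fix $L_1,\Delta,\sigma$ and $s>1$. Let $\epsilon$ be sufficiently small and $d\ge(\Delta L_1/\epsilon^2)^{1/s}$. For every $\rho\in[0,L_1]$, the class in Remark A.7 requires*
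$$\Omega\big(\Delta VL_1^{1/s}\lambda^{1-1/s}\epsilon^{-4}\big/\log^{3(s-1)}(1/\epsilon)\big)$$
*two-point queries. The logarithm can be dropped when $(L_1/\lambda)^{1/s}\ge k_0:=\lceil\log^3(1/\epsilon)\rceil$. For $\sigma>0$, this matches (2).*

*Proof of Corollary B.2.* If $\rho\ge C\epsilon^2/\Delta$, use case (i) with $k=\max\{k_0,\lfloor(L_1/\rho)^{1/s}\rfloor\}$ and $\ell=\min\{\rho,L_1k^{-s}\}$. Then $k\ell\ge\frac12L_1^{1/s}\rho^{1-1/s}$ when $(L_1/\rho)^{1/s}\ge k_0$, and $k\ell=L_1k_0^{1-s}$ otherwise.

If $\rho<C\epsilon^2/\Delta$, use case (ii) with $k=\lfloor(L_1/\ell)^{1/s}\rfloor$. In both cases, pad the instance with unused coordinates. For $\sigma>0$ and small $\epsilon$, the second term of (2) dominates the first. □

*Proof of Theorem B.1.* We treat case (i) first.

*Step 1: construction.* Take a complete binary tree of height $H$. Number its internal nodes $1,\dots,K=2^H-1$ in in-order, and its leaves $1,\dots,K+1$ from left to right. The path to leaf $i$ turns left at node $i$ and right at node $i-1$, whenever these nodes exist. The nodes of height one are the odd-numbered nodes.

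Split $x\in\mathbb R^k$ into blocks $x_1,\dots,x_H$. Their dimensions are $k_l=\lfloor k/(2H)\rfloor$ for $l\ge2$, with the remaining $k_1\ge k/2$ coordinates in the first block. Give each node $i$ of height $l$ an independent key $v_i\sim\mathcal N(0,I_{k_l}/k_l)$, and set
$$q(y)=\sqrt{1+\|y\|^2},\qquad t_i(x)=\langle v_i,x_l\rangle-q(x_l)/2,\qquad w_l=2^{l/2}.$$
Call the keys *good* if all their norms lie in $[3/4,5/4]$. Steps 2–4 assume good keys.

Fix a smooth nondecreasing $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define
$$a_l(t)=1-\chi\Big(\frac{t-1}{w_l}\Big),\qquad b_l(t)=\chi\Big(\frac{t-1}{w_l}-2\Big),$$
$$R_l(t)=\int_t^\infty\chi(y)\chi(2+3w_l-y)\,dy,\qquad P(t)=\int_t^\infty\chi(y+3)\chi(2-y)\,dy.$$
Both $R_l$ and $P$ are nonincreasing. Also $R_l'=-1$ on $[1,1+3w_l]$, and $P'=-1$ on $[-2,1]$. Let $U_0=5$ and $U_l=2U_{l-1}+2+3w_l$, so that $U_l\le15w_l^2$.

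Assign the value $P(t_i)$ to leaf $i\le K$, and 0 to leaf $K+1$. Assign to node $i$ of height $l$ the value
$$\Psi_i=a_l(t_i)\Psi_{\rm left}+b_l(t_i)\Psi_{\rm right}+(1-b_l(t_i))U_{l-1}+R_l(t_i).$$
By induction, $\Psi_i\in[0,U_l]$. Put $f=\Psi_{\rm root}+\frac18\sum_lq(x_l)$. Then $f(0)-\inf f\le15\cdot2^H$.

*Step 2: if $t_K(x)\le0$, then $\|\nabla f(x)\|>1/16$.* Descend from the root. At a node $i$ of height $l$, go left if $t_i\le1$, go right if $t_i\ge1+3w_l$, and stop otherwise. The descent ends at a node $i$ or at a leaf $i\le K$.

In either case, let $l$ be the height of node $i$. Its ancestors give it weight one and give all other nodes of that height weight zero. Hence
$$\nabla_{x_l}f=\tfrac18\nabla q(x_l)-\gamma\big(v_i-\tfrac12\nabla q(x_l)\big),\qquad\gamma=-\partial\Psi_i/\partial t_i.$$
Every contribution to $\gamma$ is nonnegative. If the descent stopped at node $i$, then $R_l$ contributes 1. If it reached leaf $i$ and $t_i\ge-2$, then $P$ contributes 1. In these cases,
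$$\|\nabla_{x_l}f\|\ge\gamma/4-1/8\ge1/8.$$

Otherwise $t_i<-2$, which forces $\|x_l\|>6/7$. Moreover,
$$\langle x_l,v_i-\tfrac12\nabla q(x_l)\rangle=t_i+\frac1{2q(x_l)}<0.$$
The radial component of $\nabla_{x_l}f$ is therefore at least $\|x_l\|/(8q(x_l))>1/16$.

*Step 3: smoothness.* The supports of $a_l$ and $b_l$ are separated, so near any point only one root-to-leaf path contributes. Let $s_l$ be the variable $t_i$ at height $l$ on this path, and let $s_0$ be the argument of its leaf. Treat these as independent variables. Along the path,
$$\Psi^{(l)}=c_l(s_l)\Psi^{(l-1)}+e_l(s_l),$$
where $0\le c_l\le1$, $|c_l'|\le C/w_l$, $|c_l''|\le C/w_l^2$, $|e_l'|\le Cw_l$, and $|e_l''|\le C$. Since $0\le\Psi^{(l)}\le15w_l^2$, the root value satisfies
$$|\partial_l\Psi|\le Cw_l,\qquad|\partial_l\partial_{l'}\Psi|\le Cw_{l'}/w_l\quad(l'\le l).$$
The Hessian in $(s_0,\dots,s_H)$ thus has bounded absolute row sums, and hence bounded operator norm. The Jacobian of $x\mapsto(s_0,\dots,s_H)$ is bounded because each block is used at most twice.

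It remains to bound $\sum_l\partial_l\Psi\,\nabla^2s_l$. For $l\ge1$, the derivative $\partial_l\Psi$ vanishes when $s_l\le0$. Hence $|\partial_l\Psi|\le C(s_l)_+\le Cq(x_l)$, while $\|\nabla^2s_l\|_{\rm op}\le1/(2q(x_l))$. Also $|\partial_0\Psi|\le1$. The sum is therefore block diagonal with bounded blocks. We conclude that $\|\nabla^2f\|_{\rm op}\le C_1$ for an absolute constant $C_1$.

*Step 4: noise and scaling.* The root value is affine in the leaf values. Let $\Pi$ be its linear part. Locally, $\Pi$ equals $P(s_0)\prod_lc_l(s_l)$ or zero, so $\|\nabla\Pi\|\le C_2$.

For a batch $\xi\sim\mathrm{Bernoulli}(p)$ and $R=16C_1\epsilon/\ell$, define
$$L(\theta;\xi)=16\epsilon R\,\big[f+(\xi/p-1)\Pi\big](\theta/R),\qquad\frac1p=1+\frac{\sigma^2}{256C_2^2\epsilon^2}.$$
The mean loss is $\ell$-smooth, and the gradient variance is at most $\sigma^2$. By Step 2, $\|\nabla L(\theta)\|>\epsilon$ whenever $t_K(\theta/R)\le0$.

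Take $\theta_0=0$ and the largest $H$ with $240\epsilon R\,2^H\le\Delta$. Then the gap is at most $\Delta$, $2^H\asymp\ell\Delta/\epsilon^2$, and $k2^H/p\asymp N_*$.

*Step 5: information.* Return to unconditioned Gaussian keys, and let $m=\lfloor k_1/64\rfloor$. Consider a modified oracle with a frontier $i$, initially 1. After every $m$-th query with $\xi=1$, the frontier increases by 2. The oracle reveals all keys with index below $i$. It answers queries with $a_l,b_l,R_l$ frozen, at all nodes $j\ge i$, to their values on $(-\infty,0]$.

Every leaf beyond $i$ then has weight zero. An answer with $\xi=0$ depends only on revealed keys. An answer with $\xi=1$ additionally depends on two linear measurements of $v_i$, which we also reveal.

Condition on the coins $\xi$ and on the algorithm's randomness. Let $x$ be a rescaled query or output point chosen at frontier $i$. The event $t_j(x)>0$ requires $\langle v_j,e\rangle>1/2$, where $e$ is the unit vector along the relevant block of $x$.

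- For $j>i$, the key is independent of $x$, so this event has probability at most $e^{-k_l/8}$.
- For $j=i$, orthonormalize the at most $2m$ measured directions. The observed coordinates are independent $\mathcal N(0,1/k_1)$ variables, so their norm exceeds $1/4$ with probability at most $e^{-ck_1}$. The unobserved component is conditionally Gaussian. Its inner product with $e$ exceeds $1/4$ with probability at most $e^{-k_1/32}$.

Suppose the algorithm makes $N\le cN_*$ queries. By a union bound, the keys are good and none of these events occurs, except with probability
$$C(N+1)Ke^{-ck/H}\le1/10.$$
Here we used $k\ge C\log^2N_*$. On the remaining event, the true and modified answers agree, by induction over the queries.

By Markov's inequality, fewer than $m2^{H-1}$ coins equal 1 with probability at least $9/10$. In that case, the final frontier is at most $K$. Thus, with probability at least $4/5$, the keys are good and the true output has $t_K\le0$. Averaging over the keys yields the required instance.

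*Case (ii).* Use one key $v\sim\mathcal N(0,I_k/k)$ and
$$L(\theta;\xi)=\tfrac\ell2\|\theta\|^2-4\epsilon(\xi/p)\langle v,\theta\rangle,\qquad1/p=1+\sigma^2/(25\epsilon^2).$$
For a good key, the gap is at most $\Delta$ and the variance is at most $\sigma^2$. An $\epsilon$-stationary point satisfies $\|\ell\theta/(4\epsilon)-v\|\le1/4$, and hence $\langle v,\theta/\|\theta\|\rangle>1/2$.

With probability at least $9/10$, fewer than $\lfloor k/64\rfloor$ coins equal 1. The estimate for $j=i$ in Step 5 then bounds the probability of this correlation by $2e^{-ck}$. Averaging over the key completes the proof. □

## C More Discussions on TruZO

**Comparison with (1).** Our theorems concern TruZO and do not give a faster rate for the GaNsZO update itself. By (6), stage 0 of TruZO-L alone, with $\eta_0\asymp\epsilon^2/(V\tau(\infty))$, attains (1). The smaller of (1) and the bound in Theorem A.5 is therefore always achievable.

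When $\rho\asymp L_1$, truncation gives no gain. Theorem B.1 shows that (1) is then optimal for two-point methods once $d_{\rm eff}\ge C\log^2N_*$. This remains true when outputs are read. Write the hard losses with
$$h=\big(\theta,\ L(\theta;\xi)-\tfrac\ell2\|\theta\|^2\big),\qquad g(a,b)=\tfrac\ell2\|a\|^2+b.$$
The outputs reveal nothing new, and every batch has Gauss-Newton matrix $\ell I$. The assumptions of GaNsZO thus hold with $L_1=\ell$ and $d_{\rm eff}=k$.

**Finite differences.** Fix all batches, directions, and stopping indices. The output of Algorithm 1 is continuous in $\mu$ at $\mu=0$, because the evaluated functions are $C^1$ and the inner problem is strongly convex. By Fatou's lemma and Markov's inequality, $\Pr(\|\nabla L(\hat\theta)\|>\epsilon)\le1/5$ for all sufficiently small $\mu>0$. The threshold on $\mu$ depends on the instance.

**Memory and tuning.** TruZO-L has the memory footprint of MeZO. TruZO-GN also stores $k_j$ output differences for each of its $b$ batches and solves a $k_j$-dimensional convex problem per step. It evaluates each batch more than twice, so Theorem B.1 does not establish its optimality when $\sigma>0$. Both variants use known bounds on $\Delta,\sigma,L_1,\rho,\tau$, and $\nu$.
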